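\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}

\begin{document}

\title{Growth estimates on optimal transport maps\\ via the Cauchy--Schwarz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a shorter proof of Fathi's pointwise bound on the Brenier map in terms of a ball probability for the source and the tail of the target, and lower its constant from $3$ to $2/\sqrt3$. The proof compares the norms of the map at two points, using monotonicity and the Cauchy--Schwarz inequality once each. For source densities with a polynomial lower bound, we deduce his growth estimates for centered targets with Gaussian or exponential concentration, for isotropic log-concave targets, and for polynomially decaying target densities. Concentration is needed only for linear functions.
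\end{abstract}

\section{Introduction}

This note is about the size at infinity of the Brenier map $T$ sending a probability measure $\mu$ on $\R^d$ onto another one, $\nu$. When $\mu$ is Gaussian and $\nu$ is uniformly log-concave, $T$ is Lipschitz by Caffarelli's theorem \cite{Caf}. Under much weaker assumptions one can still bound $|T(x)|$. Colombo and Fathi \cite{CF} did so for a Gaussian source and a log-concave target by a monotonicity argument, and Carlier, Figalli and Santambrogio \cite{CFS} treated heavy-tailed sources by a maximum principle. Fathi \cite{Fat} then showed that the argument of \cite{CF} gives a general inequality, which yields the growth bounds of \cite{CFS} and more. His main theorem \cite[Theorem 2.3]{Fat} says that if $\psi$ is continuous and decreasing, and $\nu(|z|\geq r)\leq\psi(r)$ for $r\geq r_0$, then for all $\lambda>0$
\begin{equation}\label{eq_fathi}
|T(x)|\leq 3\max\big(r_0,\psi^{-1}(\mu(B))\big),\qquad B=B(x+2\lambda u,\lambda),\quad u=T(x)/|T(x)|.
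\end{equation}
Ammari and Figalli \cite{AF} have recently used it to prove dimension-free Lipschitz estimates.

The proof in \cite{Fat} studies the increment $T(y)-T(x)$. It places $T(B)$ in a cone with vertex $T(x)$, describes that cone by an auxiliary function, and covers it by two sets, each of which is shown to be far from the origin. Our aim is to point out that these steps can be skipped by keeping $T(x)$ and $T(y)$ on opposite sides of the monotonicity inequality. A point of $B$ has the form $y=x+\lambda(2u+w)$ with $|w|\leq1$, and
$$|T(x)|\leq\langle T(x),2u+w\rangle\leq\langle T(y),2u+w\rangle\leq3|T(y)|.$$
Hence $\mu(B)\leq\nu(|z|\geq|T(x)|/3)$, which already proves \eqref{eq_fathi}. In Section 2 we obtain the constant $2/\sqrt3$ from the same line.

The applications can be shortened as well. In \cite{Fat} they rest on two different ball probability estimates, a second general inequality involving concentration of Lipschitz functions, moment bounds for the target and, in the log-concave case, Klartag's isoperimetric theorem \cite{Kla}. In Sections 3 and 4 we use instead one volume estimate, a standard union bound, and one-dimensional tail bounds. This recovers the four growth estimates of \cite{Fat}, including their explicit constants, and removes a factor $\sqrt{\log d}$ from the log-concave one.

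The ball $B$, and the idea of comparing its mass with a tail of $\nu$, come from \cite{CF,Fat}. Following monotonicity by the Cauchy--Schwarz inequality is also a known device. The closest instance we know is at the end of the proof of \cite[Theorem 1.1]{CFS}, where it is applied on a cone to locate the point at which $T$ vanishes. In integrated form it gives local bounds on monotone maps \cite[Lemma 4.1]{GM}; see also the local bounds under moment assumptions in \cite{DM}. What we observe is that its pointwise form on $B$ is the whole proof of \eqref{eq_fathi}.

\section{The general estimate}

The map under study is provided by the theorem of Brenier and McCann \cite{Bre,McC}.

\begin{thm}
If $\mu$ and $\nu$ are probability measures on $\R^d$ and $\mu$ has a density, then $\nu$ is the image of $\mu$ under the gradient $T=\nabla\varphi$ of a convex function $\varphi:\R^d\to\R\cup\{+\infty\}$. This gradient is determined $\mu$-almost everywhere.
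\end{thm}

Where $\varphi$ is not differentiable, $T(x)$ may be any subgradient of $\varphi$ at $x$, and our statements hold wherever one exists. This is all of $\R^d$ if the density of $\mu$ is positive, since $\varphi$ is then finite everywhere. Convexity enters the estimates only through monotonicity:
\begin{equation}\label{eq_mono}
\langle T(x),y-x\rangle\leq\langle T(y),y-x\rangle.
\end{equation}

For a non-increasing function $\psi$ we write $\psi^{-1}(m)=\sup\{r\geq0:\psi(r)\geq m\}$, with $\sup\emptyset=0$. If $\psi$ is continuous and decreasing, this agrees with the usual inverse on the range of $\psi$.

\begin{thm}\label{thm_main}
Write $T(x)=|T(x)|u$ with $u\in\bS^{d-1}$, let $\lambda>0$, and let $B=B(x+2\lambda u,\lambda)$. Then
\begin{equation}\label{eq_main}
\mu(B)\leq\nu\Big(|z|\geq\tfrac{\sqrt3}{2}|T(x)|\Big).
\end{equation}
In particular, if $r_0\geq0$ and $\psi$ is non-increasing with $\nu(|z|\geq r)\leq\psi(r)$ for all $r\geq r_0$, then
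$$|T(x)|\leq\tfrac{2}{\sqrt3}\max\big(r_0,\psi^{-1}(\mu(B))\big).$$
\end{thm}

\begin{proof}
Let $y=x+\lambda h$ be a point of $B$ at which $T$ is defined. Squaring $|h-2u|\leq1$ gives $4\langle u,h\rangle\geq3+|h|^2\geq2\sqrt3\,|h|$. By \eqref{eq_mono} and the Cauchy--Schwarz inequality,
$$\tfrac{\sqrt3}{2}|T(x)|\,|h|\leq\langle T(x),h\rangle\leq\langle T(y),h\rangle\leq|T(y)|\,|h|.$$
Set $r=\frac{\sqrt3}{2}|T(x)|$. Since $h\neq0$, we get $\mu(B)\leq\mu(|T|\geq r)=\nu(|z|\geq r)$. Consequently, either $r<r_0$ or $\psi(r)\geq\mu(B)$.
\end{proof}

The variant \cite[Corollary 2.5]{Fat} comes from the same chain of inequalities. We record it for completeness; nothing below depends on it.

\begin{cor}
Let $\nu$ be centered with $\int|z|\,d\nu\leq M$. Suppose that $\nu(f\geq\int f\,d\nu+r)\leq\psi(r)$ for all $1$-Lipschitz $f$ and all $r\geq r_0\geq 0$, with $\psi$ non-increasing. Then, with $B$ as above,
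$$|T(x)|\leq M+3\max\big(r_0,\psi^{-1}(\mu(B))\big).$$
\end{cor}

\begin{proof}
The function $f(z)=(2\langle z,u\rangle+|z|)/3$ is $1$-Lipschitz and has mean at most $M/3$. For $y$ and $h$ as above, $|h-2u|\leq1$ gives $|T(x)|\leq\langle T(x),h\rangle\leq\langle T(y),h\rangle\leq3f(T(y))$. Thus $\mu(B)\leq\nu(f\geq\int f\,d\nu+r)$ with $r=(|T(x)|-M)/3$, and again $r<r_0$ or $\psi(r)\geq\mu(B)$.
\end{proof}

\section{Tail and ball estimates}

\subsection{Tail inequalities}

For light-tailed targets, the following information will be enough.

\begin{defn}
A probability measure $\nu$ has directional tails bounded by $\phi$ if
$$\nu(\langle z,\theta\rangle\geq r)\leq\phi(r)\qquad\text{for all }\theta\in\bS^{d-1}\text{ and }r\geq0.$$
\end{defn}

A centered measure that satisfies $\nu(f\geq\int f\,d\nu+r)\leq\phi(r)$ for all $1$-Lipschitz $f$ and $r\geq0$ has this property, as one sees by taking $f$ linear. In the terminology of \cite{Fat}, this covers centered $\sigma^2$-subgaussian measures, with $\phi(r)=e^{-r^2/(2\sigma^2)}$, and centered measures with exponential concentration of parameters $(c,\sigma)$, with $\phi(r)=ce^{-r/\sigma}$. For log-concave measures, the directional bound is classical and elementary.

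\begin{prop}\label{prop_lc}
If $\nu$ has a log-concave density and is isotropic (centered, with identity covariance), then its directional tails are bounded by $2e^{-r/4}$.
\end{prop}

\begin{proof}
Pr\'ekopa's theorem \cite{Pre} states that integrating a log-concave function in some of its variables gives a log-concave function of the others. So $G(r)=\nu(\langle z,\theta\rangle\geq r)$ is log-concave on $\R$. Chebyshev's inequality gives $G(-2)\geq3/4$ and $G(2)\leq1/4$. Hence for $r>2$,
$$G(r)\leq G(2)\big(G(2)/G(-2)\big)^{(r-2)/4}\leq3^{(2-r)/4}\leq2e^{-r/4}.$$
For $0\leq r\leq2$ the claimed bound exceeds $1$.
\end{proof}

One passes from linear functions to the norm by the usual net argument, see \cite[Chapter 4]{Ver}.

\begin{lem}\label{lem_net}
For every probability measure $\nu$ on $\R^d$ and every $r\geq0$,
$$\nu(|z|\geq r)\leq5^d\sup_{\theta\in\bS^{d-1}}\nu\big(\langle z,\theta\rangle\geq\tfrac78r\big).$$
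\end{lem}

\begin{proof}
Let $N$ be a maximal set of unit vectors with mutual distances greater than $1/2$. The balls of radius $1/4$ around them are disjoint and lie in $B(0,5/4)$, so $N$ has at most $5^d$ elements. By maximality, each unit vector $v$ is within $1/2$ of some $\theta\in N$, and then $\langle v,\theta\rangle=1-|v-\theta|^2/2\geq7/8$. A union bound over $N$ gives the result.
\end{proof}

\subsection{A ball probability lower bound}

Our only assumption on the source will be that, for some $L>0$ and $q\geq0$,
\begin{equation}\label{eq_source}
\mu=V^{-d}\,dy\qquad\text{with}\qquad0<V(y)\leq L(1+|y|)^q\quad\text{for all }y\in\R^d.
\end{equation}
It contains both of the assumptions treated in \cite[Lemma 3.6]{Fat}. The first is $V(y)\leq L(1+|y|^q)$ with $q>1$, and then $1+|y|^q\leq(1+|y|)^q$. The second is
\begin{equation}\label{eq_grad}
|\nabla\log V(y)|\leq A(1+|y|)^{-1},
\end{equation}
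which, integrated along the segment $[0,y]$, gives \eqref{eq_source} with $L=V(0)$ and $q=A$.

With $\omega_d$ the volume of the unit ball, set
$$H(x)=\log(4^qL)-d^{-1}\log\omega_d+(q-1)\log(1+|x|).$$
As in \cite[Proposition 2.2]{AF}, we simply multiply the volume of the ball by a lower bound for the density.

\begin{lem}\label{lem_ball}
Under \eqref{eq_source}, for $x\in\R^d$, $u\in\bS^{d-1}$ and $\lambda=1+|x|$, we have
$$\mu(B(x+2\lambda u,\lambda))\geq e^{-dH(x)}.$$
In particular, $H(x)\geq0$.
\end{lem}

\begin{proof}
On this ball $1+|y|\leq4\lambda$, so its mass is at least $\omega_d\lambda^d\big(L(4\lambda)^q\big)^{-d}=e^{-dH(x)}$.
\end{proof}

\section{Growth estimates on the Brenier map}

Under \eqref{eq_source}, Theorem \ref{thm_main} and Lemma \ref{lem_ball} give, for any target and any $x\in\R^d$,
\begin{equation}\label{eq_radial}
e^{-dH(x)}\leq\nu\Big(|z|\geq\tfrac{\sqrt3}{2}|T(x)|\Big).
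\end{equation}
Suppose that $\nu$ has directional tails bounded by $\phi$. Since $5\leq e^2$ and $\frac78\cdot\frac{\sqrt3}{2}\geq\frac34$, Lemma \ref{lem_net} turns \eqref{eq_radial} into
\begin{equation}\label{eq_dir}
e^{-d(H(x)+2)}\leq\phi\big(\tfrac34|T(x)|\big).
\end{equation}
It remains to solve these inequalities for $|T(x)|$. We begin with Gaussian tails.

\begin{thm}\label{thm_gauss}
If $\mu$ satisfies \eqref{eq_source} and $\nu$ has directional tails bounded by $e^{-r^2/(2\sigma^2)}$, with $\sigma>0$, then for all $x\in\R^d$
$$|T(x)|\leq2\sigma\sqrt{d\,(H(x)+2)}.$$
\end{thm}

\begin{proof}
Taking logarithms in \eqref{eq_dir} gives $|T(x)|^2\leq\frac{32}{9}\sigma^2d\,(H(x)+2)$.
\end{proof}

In our notation, with $L=V(0)$ and $q=A$, the bound stated in \cite[Theorem 4.1]{Fat} under \eqref{eq_grad} is
$$\sigma\sqrt d\,\Big(3+3\sqrt{H(x)+5A+(A+1)\log(1+|x|)}\Big).$$
Theorem \ref{thm_gauss} implies it, because $2\sqrt{H+2}\leq3+2\sqrt H$.

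\begin{thm}\label{thm_exp}
If $\mu$ satisfies \eqref{eq_source} and $\nu$ has directional tails bounded by $ce^{-r/\sigma}$, with $c,\sigma>0$, then for all $x\in\R^d$
$$|T(x)|\leq\tfrac43\sigma\big(\log c+d\,(H(x)+2)\big).$$
\end{thm}

\begin{proof}
Take logarithms in \eqref{eq_dir}.
\end{proof}

The bound of \cite[Theorem 4.2]{Fat}, again under \eqref{eq_grad}, is the larger quantity
$$2\sigma\sqrt{cd}+3\sigma\big(\log c+d\,(H(x)+2)\big)+3\sigma d\,\big(3A+(A+1)\log(1+|x|)\big).$$
That statement leaves implicit that $\nu$ is centered. Some such normalization is necessary, since translating $\nu$ translates $T$ without changing the concentration parameters. For a target with mean $m$, the estimate applies to $T-m$.

\begin{cor}
If $\mu$ satisfies \eqref{eq_source} and $\nu$ is log-concave and isotropic, then for all $x\in\R^d$
$$|T(x)|\leq6d\,(H(x)+3)\leq Cd\,\big(1+\log d+\log(1+|x|)\big),$$
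where $C$ depends only on $L$ and $q$.
\end{cor}

\begin{proof}
By Proposition \ref{prop_lc}, Theorem \ref{thm_exp} applies with $c=2$ and $\sigma=4$, which gives the first inequality. For the second, the unit ball contains a cube of side $1/\sqrt d$, so $-d^{-1}\log\omega_d\leq\frac12\log d$.
\end{proof}

This is \cite[Corollary 4.3]{Fat} without its factor $\sqrt{\log d}$. We finish with heavy-tailed targets, for which only \eqref{eq_radial} is used.

\begin{thm}
Let $\mu$ satisfy \eqref{eq_source}, and let $\nu=W^{-d}\,dz$ with $W(z)\geq M|z|^p$ for some $M>0$ and $p>1$. Then for all $x\in\R^d$
$$|T(x)|\leq\frac{2}{\sqrt3}\left(\frac{4^qL}{(p-1)^{1/d}M}\right)^{\frac{1}{p-1}}(1+|x|)^{\frac{q-1}{p-1}}.$$
\end{thm}

\begin{proof}
We may assume that $r=\frac{\sqrt3}{2}|T(x)|$ is positive. By \eqref{eq_radial} and polar coordinates,
$$\frac{\omega_d}{\big(4^qL(1+|x|)^{q-1}\big)^d}\leq\int_{|z|\geq r}\frac{dz}{M^d|z|^{pd}}=\frac{\omega_d}{(p-1)\big(Mr^{p-1}\big)^d}.$$
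Cancel $\omega_d$, take $d$-th roots and solve for $r$.
\end{proof}

This contains \cite[Theorem 4.4]{Fat}, which extends \cite[Theorem 2.2]{CFS}. For fixed $p,q,L$ and $M$, the constant is bounded uniformly in the dimension.

\begin{thebibliography}{99}

\bibitem{AF} B. Ammari and A. Figalli, A dimension-free interpolation of Caffarelli's contraction theorem. arXiv:2605.24443 (2026).

\bibitem{Bre} Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44 (1991), 375--417.

\bibitem{Caf} L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214 (2000), 547--563.

\bibitem{CFS} G. Carlier, A. Figalli and F. Santambrogio, On optimal transport maps between $1/d$-concave densities. \emph{Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire} 43 (2026), 483--500. arXiv:2404.05456.

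\bibitem{CF} M. Colombo and M. Fathi, Bounds on optimal transport maps onto log-concave measures. \emph{J. Differential Equations} 271 (2021), 1007--1022.

\bibitem{DM} A. Delalande and Q. M\'erigot, Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172 (2023). arXiv:2103.05934.

\bibitem{Fat} M. Fathi, Growth estimates on optimal transport maps via concentration inequalities. \emph{Ann. Fac. Sci. Toulouse Math.} (2026). Statements and numbering are quoted from the arXiv version of July 2024.

\bibitem{GM} C. E. Guti\'errez and A. Montanari, $L^\infty$-estimates in optimal transport for non quadratic costs. arXiv:2106.02899 (2021).

\bibitem{Kla} B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.} (2023), Paper No. 4.

\bibitem{McC} R. J. McCann, Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80 (1995), 309--323.

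\bibitem{Pre} A. Pr\'ekopa, On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
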